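# Iterative Neural MIMO Detection: Trajectory Margins and the Statistical Value of Parameter Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural soft interference cancellation applies small multilayer perceptrons (MLPs) to $K$ users over $L$ iterations. The generalization theorem of Yi, Yi, Wang, Li and Jin for such Networks-of-MLPs grows exponentially with $L$. We prove a bound whose complexity term charges each *distinct* block once. For a receiver with shared parameters, $K$ and $L$ enter that term only through logarithms, and the widths and the input dimension do not enter at all. The empirical term is a margin computed from the receiver's own soft estimates on the training set. No contraction assumption is made. If those estimates are confident from iteration $L_0$ onward, the exponent $L$ drops to $L_0$. The bound also gives the fast rate $1/T$ in the sample size $T$ when the empirical term vanishes. For blocks of fixed depth, lower bounds show that the dependence on the number of distinct blocks is optimal up to logarithms. They also show that sharing alone cannot remove the exponential factor from a bound based on the output margin.

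## I. Introduction

Data-driven multiuser detectors such as DeepSIC [2] keep the iterative form of soft interference cancellation (SIC) and learn each update with an MLP. Yi et al. [1] model these detectors as Networks-of-MLPs and introduce GNNSIC, which reuses its parameters across users and iterations.

Their main theorem bounds the generalization gap by a product of weight norms and in-degrees over the whole unrolled network. Suppose that one block can amplify its input by a factor $\Gamma$ and that the inputs have norm at most $R$. The leading term is then

$$
\tilde O\!\left(\frac{K\sqrt L\;\Gamma^{L}R}{\gamma\sqrt T}\right),\tag{1}
$$

where $\gamma$ is the output margin. For GNNSIC, they set $L=1$ in this bound on the grounds that the parameters are shared. We show that this step fails for the output margin. We then prove a theorem in which a shared block is paid for only once.

The bound (1) builds on peeling arguments [3], [4]. Related bounds use operator norms [5], [7], [8] or path norms [6], and they still multiply worst-case gains across layers. Parameter counting does benefit from sharing [9], [10], [11], but it depends on the widths. Injecting noise avoids the product of gains [15], but it changes the predictor.

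Closest in aim are the data-dependent bounds of Nagarajan and Kolter [12] and Wei and Ma [13], [14], which measure stability on the training set. Their complexity terms accumulate over the layers. The all-layer margin bound of [14] also covers each layer uniformly over its input space, which introduces the dimension for Frobenius-bounded weights.

Our proof treats the unrolled network as a sequence of adaptive queries to its distinct blocks. An online learner answers the queries and is corrected only a few times, so the corrections form a short description of the computation. Joshi et al. [16] used this idea to bound the VC dimension of iterated binary classes by their Littlestone dimension. Related transcript compression appears in adaptive data analysis [17]. The online tools are due to Rakhlin, Sridharan and Tewari [18], [19], and our margin is a form of interval bound propagation [20].

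Soft messages create an additional difficulty: the reconstructed computation may drift away from the true one. We construct a stability test that can be evaluated on the reconstruction and that holds there whenever it holds, with slack, on the true computation.

The contributions are as follows.

- **A bound that counts distinct blocks** (Theorem 1). It holds for every outer graph and every sharing pattern, and it covers the softmax between blocks.
- **Removal of the exponential factor after convergence** (Corollary 1). The factor $\Gamma^L$ in (1) becomes $\Gamma^{L_0}$, where $L_0$ is read off the training set. The factor $K$ becomes $\sqrt K$ for DeepSIC and is logarithmic under sharing.
- **Lower bounds** (Theorem 2 and Proposition 2). At a common tolerance, full sharing saves a factor of order $KL$ in samples, up to logarithms. The trajectory margin cannot be replaced by the output margin.

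Section II recalls the receivers and Section III defines the model. Sections IV and V give the upper and lower bounds, and Section VI concludes. Proofs are in the Appendix.

## II. System Model and Neural SIC

A base station observes $\boldsymbol y=\boldsymbol H\boldsymbol s+\boldsymbol n$, where each of $K$ users sends one of $M$ symbols. We identify the symbols with $[M]$ and write $x\in\mathcal X$ for everything the receiver is given. The training set $\mathcal S$ consists of $T$ i.i.d. pairs $(x_t,\boldsymbol s_t)$ from a distribution $P$. The channel law plays no role in the analysis.

A neural SIC receiver starts from uniform soft estimates. In iteration $l$, an MLP for user $k$ reads $x$ and the previous estimates, and a softmax converts its output into a new estimate. DeepSIC trains these $KL$ MLPs with separate weights. GNNSIC ties them together.

## III. Network-of-MLPs

### A. Architecture and Notation

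Throughout, $\sigma$ is the ReLU and $C,c_0>0$ are universal constants whose values may change.

**Outer graph.** There are $n_B$ blocks arranged in a directed acyclic graph (DAG). Block $b$ reads fixed functions of $x$ and the messages of its predecessors. It computes logits and a message,

$$
a_b=f_b(x,z)\in\mathbb R^M,\qquad z_b=\psi_b(a_b).
$$

The *interface* $\psi_b$ is a fixed Lipschitz map with bounded range. Logits are measured in $\|\cdot\|_p$ and messages in $\|\cdot\|_2$. We allow $p=\infty$, with $\mu=1$, or $p=2$, with $\mu=M$. For the softmax we take $p=\infty$.

User $k$ is decided from the logits of an output block $o_k$. For $a\in\mathbb R^M$, let $\operatorname{mar}(a,s)=a_s-\max_{m\ne s}a_m$. The symbol error rate and the empirical output-margin error are

$$
\mathrm{err}_P(\boldsymbol w)=\frac1K\sum_{k}P\{\operatorname{mar}(a_{o_k},s_k)\le0\},\qquad
\mathrm{err}^\gamma_{\mathcal S}(\boldsymbol w)=\frac1{KT}\sum_{t,k}\mathbb I[\operatorname{mar}(a_{o_k}(x_t),s_{t,k})\le\gamma].
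$$

The empirical error in [1] is summed over users rather than averaged, so it is $K$ times ours.

**Inner graphs.** Each $f_b$ is a layered DAG with layers $0,\dots,N$.

- Layer $0$ has at most $J$ source nodes, each holding a message or a vector determined by $x$.
- A node $v$ in layers $1,\dots,N-1$ concatenates its predecessors in the preceding layer and applies a matrix $W_v$ followed by $\sigma$. It may have any number of channels.
- Layer $N$ is one linear node with $M$ channels.

The outer matrix of [1] counts as the first layer of a block. Biases can be included through a constant input coordinate.

**Sharing and norms.** The blocks are partitioned into $G$ groups. Blocks in the same group have the same inner graph and weights. The class $\mathcal F$ consists of the networks for which every group $c$ satisfies

$$
\prod_{n=1}^N\ \max_{v\text{ in layer }n}\|W_v\|_F\le\rho_c .
$$

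Let $R_{c,i}>0$ bound the norm of every vector that source node $i$ of group $c$ can receive, whether from $\mathcal X$ or from the range of an interface. The *size* of group $c$ is

$$
\beta_c=\rho_c\Big(\sum_{\pi}R_{c,\mathrm{start}(\pi)}^2\Big)^{1/2},
$$

where $\pi$ runs over the source-to-output paths of one block.

**Gains.** Fix numbers $\Gamma_{bb'}\ge0$ such that every network in $\mathcal F$ satisfies

$$
\|f_b(x,z)-f_b(x,z')\|_p\le\Big(\sum_{b'}\Gamma_{bb'}^2\|z_{b'}-z'_{b'}\|_2^2\Big)^{1/2},\tag{2}
$$

where the sum is over the predecessors of $b$. This is not an additional assumption. By Lemma 3 below, we may always take $\Gamma_{bb'}=\rho_c\sqrt{\Pi_{bb'}}$. Here $c$ is the group of $b$, and $\Pi_{bb'}$ counts the paths in block $b$ that start at $z_{b'}$. Smaller gains may be used on any subclass that satisfies (2).

### B. DeepSIC and GNNSIC as Networks-of-MLPs

In the *iterative layout*, the blocks are indexed by $(k,l)\in[K]\times[L]$. The predecessors of $(k,l)$ lie in iteration $l-1$, and $o_k=(k,L)$. DeepSIC has $G=KL$. A fully shared receiver, which is how [1] analyzes GNNSIC, has $G=1$. If the edge messages of GNNSIC are treated as separate blocks, then $G=2$ and $n_B\le K^2L$.

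## IV. Generalization Analysis

### A. The Trajectory Margin

Let $\lambda_b(a,r)$ be the Lipschitz constant of $\psi_b$ on the $\ell_p$ ball with center $a$ and radius $r$. For the softmax, Appendix F shows that

$$
\lambda_b(a,r)\le\min\Big\{1,\;4e^{2r}\big(1-\max_m\psi_b(a)_m\big)\Big\}.\tag{3}
$$

A confident soft estimate therefore transmits very little of a perturbation.

**Definition 1 (Certified decision).** Choose a tolerance $\eta_c>0$ for each group, and write $\eta_b$ for the tolerance of the group containing $b$. Given the logits produced on an input $x$, define in topological order

$$
r_b=\eta_b+\Big(\sum_{b'}\Gamma_{bb'}^2\,\lambda_{b'}(a_{b'},2r_{b'})^2\,r_{b'}^2\Big)^{1/2}.\tag{4}
$$

User $k$ is *certified* if $\operatorname{mar}(a_{o_k},s_k)>4r_{o_k}$. Let $\mathrm{cert}^\eta_{\mathcal S}(\boldsymbol w)$ be the fraction of training pairs $(t,k)$ that are **not** certified.

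Evaluating (4) takes one pass through the outer graph. The recursion is monotone, so using the upper bound (3) in place of $\lambda_b$ gives a valid, more conservative test.

### B. Online Lemmas for a Single Block

Let $\mathcal A$ be a class of real functions on a set $\mathcal U$. A *tree* of depth $n$ is a sequence of maps $u_t(\xi_1,\dots,\xi_{t-1})\in\mathcal U$, for $t\le n$ and $\xi\in\{\pm1\}^n$. The class *$\alpha$-shatters* the tree if there is a real-valued tree $(\tau_t)$ with the following property: for every $\xi$, some $f\in\mathcal A$ satisfies $\xi_t(f(u_t)-\tau_t)\ge\alpha$ for all $t$.

Let $\operatorname{sfat}(\mathcal A,\alpha)$ be the largest depth of such a tree, with value $-1$ for the empty class. Lemmas 1 and 2 adapt arguments from [18], [19]. We include their proofs.

**Lemma 1 (Few corrections suffice).** Let $1/\alpha$ be an integer, let $\mathcal A\subset[-1,1]^{\mathcal U}$, and suppose $d=\operatorname{sfat}(\mathcal A,\alpha)<\infty$. There is a deterministic procedure, depending only on $\mathcal A$ and $\alpha$, that answers queries $u_1,u_2,\dots$ in order and accepts corrections. A correction consists of a position and a multiple of $\alpha$ in $[-1,1]$. For every $f\in\mathcal A$ and every adaptive choice of queries, at most $d$ corrections make each answer lie within $3\alpha$ of $f(u_t)$.

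*Proof.* See Appendix A.

Now let $\mathcal U$ be a product of at most $J$ Euclidean unit balls of arbitrary dimensions. Writing $\operatorname{absconv}$ for the symmetric convex hull, define

$$
\mathcal A_1=\operatorname{absconv}\{u\mapsto\langle w,u_i\rangle:\ \|w\|_2\le1,\ i\le J\},\qquad
\mathcal A_{n+1}=\operatorname{absconv}(\sigma\circ\mathcal A_n).
$$

All these functions take values in $[-1,1]$.

**Lemma 2.** Let $\kappa=C^N\log(2J)\log^{3(N-1)}(eT)$, with $C$ sufficiently large. For every $\alpha>0$,

$$
\min\{\operatorname{sfat}(\mathcal A_N,\alpha),\,T\}\le\kappa/\alpha^2 .
$$

*Proof.* See Appendix B.

**Lemma 3.** Inequality (2) holds with $\Gamma_{bb'}=\rho_c\sqrt{\Pi_{bb'}}$. Moreover, after each source is divided by its radius, the $m$th logit of group $c$ belongs to $\beta_{c,m}\mathcal A_N$. The numbers $\beta_{c,m}\ge0$ depend on the weights and satisfy $\sum_m\beta_{c,m}^2\le\beta_c^2$.

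*Proof.* See Appendix C.

### C. Theoretical Analysis

The complexity of the network is a sum over its distinct blocks:

$$
\Xi=\mu\sum_{c=1}^G\frac{\beta_c^2}{\eta_c^2}.\tag{5}
$$

**Proposition 1.** Suppose $36\kappa\Xi<T$, and fix $2T$ labeled inputs. There is a family $\mathcal G\subset\{0,1\}^{2T\times K}$ with

$$
\log|\mathcal G|\le C\kappa\,\Xi\log(2n_BMT)
$$

such that, for every network in $\mathcal F$, some $g\in\mathcal G$ satisfies

$$
\mathbb I[\text{user }k\text{ is wrong on input }i]\le g_{i,k}\le\mathbb I[\text{user }k\text{ is not certified on input }i]
\quad\text{for all }i,k.
$$

*Proof.* See Appendix D.

**Theorem 1.** Fix the tolerances and $\delta\in(0,1)$, and put

$$
\varepsilon=\frac{C\kappa\,\Xi\log(2n_BMT)+\log(2e/\delta)}{T}.
$$

With probability at least $1-\delta$, every network in $\mathcal F$ satisfies

$$
\boxed{\ \mathrm{err}_P(\boldsymbol w)\le\mathrm{cert}^\eta_{\mathcal S}(\boldsymbol w)+3\sqrt{\varepsilon\,\mathrm{cert}^\eta_{\mathcal S}(\boldsymbol w)}+5\varepsilon.\ }\tag{6}
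$$

The same inequality holds for frame errors. In that version, a sample counts as wrong if any user is wrong, and as uncertified if any user is uncertified.

*Proof.* See Appendix E.

For a fully shared softmax receiver, $\Xi=\beta^2/\eta^2$ for every $K$ and $L$. A union bound allows the tolerances to be selected after training from a countable grid.

The next result gives a simple sufficient condition for certification.

**Corollary 1.** Consider the iterative layout with softmax interfaces. Let $\beta\ge\max_c\beta_c$, and let $\Gamma\ge2$ satisfy $\sum_{b'}\Gamma_{bb'}^2\le\Gamma^2$ for every $b$. Fix $L_0\in[L]$ and $\gamma\in(0,1]$. Call a sample *settled* if

$$
1-\max_m\,(z_{k,l})_m\le\frac1{22\Gamma}\qquad\text{for all }k\text{ and all }L_0\le l<L.
$$

Let $\hat e$ be the fraction of pairs $(t,k)$ for which sample $t$ is unsettled or user $k$ has output margin at most $\gamma$. Then (6) holds with $\hat e$ in place of $\mathrm{cert}^\eta_{\mathcal S}$ and with

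$$
\Xi=\frac{64\,G\beta^2\Gamma^{2(L_0-1)}}{\gamma^2}\quad\text{for any sharing pattern},
$$

or with

$$
\Xi=\frac{K\beta^2\big(392\,\Gamma^{2(L_0-1)}+64L\big)}{\gamma^2}\quad\text{for DeepSIC}.
$$

If $L_0=L$, then $\hat e=\mathrm{err}^\gamma_{\mathcal S}$ and any $\gamma>0$ is allowed.

*Proof.* See Appendix F.

**Comparison of the generalization bounds.** Here $N$ is fixed and logarithms are suppressed. In the notation of (1), the size of a first-iteration block is $\beta=\Gamma R$.

*DeepSIC.* The bound (1) requires $T$ of order $K^2L\beta^2\Gamma^{2(L-1)}/\gamma^2$ for a constant gap. With the same output margin, Corollary 1 reduces this by a factor $KL$. If most training samples settle at $L_0$, it suffices to have $T$ of order

$$
K\beta^2\big(\Gamma^{2(L_0-1)}+L\big)/\gamma^2 .
$$

This is an exponential improvement in $L-L_0$.

*GNNSIC.* A fully shared receiver needs $T$ of order $\beta^2\Gamma^{2(L_0-1)}/\gamma^2$. Further confident iterations cost only logarithms. Settling is checked on the training set and is not assumed for test inputs.

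*Networks without a softmax.* The abstract model in [1] has no interface, and its input enters only in the first iteration. Suppose each block has norm at most $\rho_0$ and at most $\Pi$ paths, and put $\Gamma=\rho_0\sqrt\Pi$. Take $p=2$, and let the interface in iteration $l$ be the projection onto the ball of radius $R\Gamma^l$. This leaves the network unchanged.

The tolerances $\eta_l=\gamma\Gamma^{l-L}/(4L)$ give $r_{o_k}\le\gamma/4$ and $\Xi\le16MKL^3R^2\Gamma^{2L}/\gamma^2$. Theorem 1 therefore recovers (1) up to a factor $L\sqrt{M/K}$ and logarithms, and adds the fast rate. With these gains it does not improve the exponent in that model. The exponential improvement above uses the softmax that both receivers contain.

## V. Lower Bounds

Both results use the iterative layout, $M=2$, softmax interfaces, and fully connected blocks with $N=2$.

**Theorem 2.** Let $L\ge2$. Let each block read all $K$ previous messages and an input of norm at most $R$, where $R\ge\sqrt K$. Take a common norm bound $\rho$, the resulting gains $\Gamma_{bb'}=\rho$, and a common tolerance satisfying

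$$
\max\{1,\log(\rho K)\}\le\eta\le\frac{\rho}{210K}.
$$

Fix any sharing pattern, and let $G'$ be the number of groups that contain a block before iteration $L$. For sufficiently large input dimension and hidden width, there is a distribution such that, for all $T$,

$$
\mathbb E\sup_{\boldsymbol w}\big[\mathrm{err}_P(\boldsymbol w)-\mathrm{cert}^\eta_{\mathcal S}(\boldsymbol w)\big]\ge c_0\min\Big\{1,\ \frac{\sqrt{G'}\,\rho R}{\eta\sqrt T}\Big\}.
$$

*Proof.* See Appendix G.

In this setting $\beta_c^2=\rho^2(R^2+K)\le2\rho^2R^2$, so Theorem 1 gives the same expression with $G$ in place of $G'$, up to logarithms. DeepSIC has $G'=K(L-1)\ge G/2$, while a fully shared receiver has $G'=G=1$. Their worst-case sample complexities at this tolerance therefore differ by a factor $KL$, up to logarithms.

**Proposition 2.** For every $K$ and $L$, there is a fully shared architecture with $\rho=9$, unit-norm inputs, and two source nodes per block, together with a distribution, such that the following holds. If $2T\le\lfloor(9/4)^{L-1}\rfloor$, then for every training set some network has

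$$
\mathrm{err}^{1}_{\mathcal S}=0\qquad\text{and}\qquad\mathrm{err}_P\ge\tfrac12 .
$$

*Proof.* See Appendix H.

Thus an output-margin bound based only on the norm, degrees and input energy of a shared block must depend exponentially on $L$. In particular, the substitution $L=1$ made for GNNSIC in [1] is not valid in general. The example uses a large input dimension, so it does not conflict with parameter-counting bounds or with the experiments in [1].

## VI. Conclusion

Parameter sharing and convergence have separate effects on generalization. Sharing reduces the complexity term from $KL$ blocks to one. Convergence of the soft estimates stops the amplification that makes worst-case bounds exponential in $L$. Theorem 1 captures both effects without dependence on width or input dimension.

Three limitations remain. The power of $\log T$ grows with the depth $N$ of one block, although not with $L$. The certificate uses worst-case gains inside each block and may be conservative. Finally, Theorem 2 establishes sharpness only in its stated range of tolerances.

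## Appendix

### A. Proof of Lemma 1

Let $[y]$ denote the multiple of $\alpha$ nearest to $y$, with a fixed rule for ties. Maintain a class $V$, initially $\mathcal A$. At a query $u$, put $V_j=\{h\in V:[h(u)]=j\alpha\}$. Call $j$ *full* if $\operatorname{sfat}(V_j,\alpha)=\operatorname{sfat}(V,\alpha)$.

Suppose $V$ is nonempty. Two full indices cannot satisfy $j-j'\ge3$. If they did, we could place $u$ at a new root with threshold $(j+j')\alpha/2$ and attach trees shattered by $V_j$ and $V_{j'}$. The class $V$ would then shatter a tree deeper than $\operatorname{sfat}(V,\alpha)$.

The procedure predicts $j\alpha$ for the smallest full index. It predicts $0$ if there is no full index or if $V$ is empty. On receiving a correction $j\alpha$, it answers $j\alpha$ and replaces $V$ by $V_j$. Otherwise it answers its prediction and leaves $V$ unchanged.

For a target $f$, supply the correction $[f(u)]$ whenever that value differs from the prediction by more than $2\alpha$. Every answer is then within $5\alpha/2$ of $f(u)$. A corrected index is never full, so each correction lowers $\operatorname{sfat}(V,\alpha)$. Since $f$ remains in $V$, there are at most $d$ corrections. ∎

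### B. Proof of Lemma 2

For independent uniform signs $\xi_t$, define

$$
\mathfrak R_n(\mathcal A)=\sup_{\text{trees of depth }n}\ \mathbb E\sup_{f\in\mathcal A}\Big|\sum_{t=1}^n\xi_tf(u_t)\Big|.
$$

Taking the symmetric convex hull does not change this quantity. If $\mathcal A$ $\alpha$-shatters a tree of depth $n$, then $\mathfrak R_n(\mathcal A)\ge n\alpha$, because $\mathbb E\sum_t\xi_t\tau_t=0$. Hence

$$
\mathfrak R_n(\mathcal A)\le\sqrt{Dn}\ \text{ for all }n\le T
\quad\Longrightarrow\quad
\min\{\operatorname{sfat}(\mathcal A,\alpha),T\}\le D/\alpha^2 .\tag{7}
$$

We prove the left side for $\mathcal A_i$ with constants $D_i\ge1$ satisfying $D_1=C\log(2J)$ and $D_{i+1}=CD_i\log^3(eT)$.

A Hilbert-space martingale $(Y_t)$ starting at zero, with increments of norm at most one, satisfies $\Pr\{\|Y_n\|\ge r\}\le2e^{-r^2/(2n)}$ [21, Theorem 3.5]. Applying this to each source and taking a union bound gives

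$$
\mathfrak R_n(\mathcal A_1)=\sup_{\text{trees}}\mathbb E\max_i\Big\|\sum_t\xi_tu_{t,i}\Big\|_2\le C\sqrt{n\log(2J)}.
$$

For the induction step, fix a tree of depth $n\le T$. Put $\alpha_j=2^{-j}$ and $j_*=\lceil\log_2\sqrt n\rceil$, and let $1\le j\le j_*$.

Along every branch, each $f\in\mathcal A_i$ can be approximated within $3\alpha_j$ using at most $D_i/\alpha_j^2$ corrections. If $\operatorname{sfat}(\mathcal A_i,\alpha_j)<T$, this follows from Lemma 1 and (7). Otherwise $n\le T\le D_i/\alpha_j^2$, and we may correct every query.

The number $Q_j$ of possible correction lists satisfies

$$
\log Q_j\le CD_i\alpha_j^{-2}\log(eT).
$$

For each fixed list, the answer at time $t$ depends only on $\xi_1,\dots,\xi_{t-1}$. Apply $\sigma$ to these answers and call the resulting predictable sequence $v^j$. Set $v^0=0$ and $Q_0=1$.

For every $f$ and every branch, suitable lists give $|v^j_t-\sigma(f(u_t))|\le3\alpha_j$ for all $t$ and $0\le j\le j_*$. For those lists, $|v^j_t-v^{j-1}_t|\le9\alpha_j$. We may therefore clip the differences for all pairs of lists to $[-9\alpha_j,9\alpha_j]$. Clipping preserves predictability and does not affect the suitable lists.

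Telescoping and the maximal form of the Azuma–Hoeffding inequality yield

$$
\mathbb E\sup_{f\in\mathcal A_i}\Big|\sum_t\xi_t\sigma(f(u_t))\Big|
\le3n\alpha_{j_*}+\sum_{j=1}^{j_*}9\alpha_j\sqrt{2n\log(2Q_jQ_{j-1})}
\le C\sqrt{nD_i}\,\log^{3/2}(eT).
$$

Taking the symmetric convex hull completes the induction, and (7) proves the lemma. ∎

### C. Proof of Lemma 3

By positive homogeneity, we may normalize all matrices to have Frobenius norm at most one and multiply the output by a factor at most $\rho_c$. If a layer is identically zero, there is nothing to prove.

In the normalized block, the outputs $h_v$ of the nodes on two inputs satisfy

$$
\|h_v-h'_v\|_2^2\le\sum_{u\in\operatorname{pred}(v)}\|h_u-h'_u\|_2^2 .
$$

Iterating this inequality and using $\|\cdot\|_p\le\|\cdot\|_2$ gives (2).

Let $P_v$ be the sum of $R_{c,\mathrm{start}(\pi)}^2$ over the paths from a source to $v$. Then $P_v=\sum_{u\in\operatorname{pred}(v)}P_u$. We claim that, for $v$ in layer $n$, a pre-activation formed with a row $w=(w_u)_u$ of norm at most one lies in $\sqrt{P_v}\,\mathcal A_n$.

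For $n=1$, this follows from $\sum_u\|w_u\|_2\sqrt{P_u}\le\sqrt{P_v}$. For $n>1$, the induction hypothesis writes the pre-activation as

$$
\sum_u\sum_i w_{u,i}\,\|W_{u,i}\|_2\sqrt{P_u}\;\sigma(f_{u,i}),\qquad f_{u,i}\in\mathcal A_{n-1},
$$

where $W_{u,i}$ is row $i$ of $W_u$. Two applications of Cauchy–Schwarz bound the sum of the absolute coefficients by

$$
\sum_u\|w_u\|_2\|W_u\|_F\sqrt{P_u}\le\sqrt{P_v}.
$$

This proves the claim. Finally, take $\beta_{c,m}$ to be $\beta_c$ times the norm of row $m$ of the normalized readout. ∎

### D. Proof of Proposition 1

**Step 1: Reconstruction.** Process the $2T$ inputs in a fixed order. For each input, process the blocks in topological order. We construct approximate logits $\tilde a_b$ and messages $\tilde z_b=\psi_b(\tilde a_b)$ such that

$$
\|\tilde a_b-f_b(x,\tilde z)\|_p\le\eta_b .\tag{8}
$$

The approximate messages lie in the ranges of the interfaces, so all queries respect the source radii.

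Put $\tau_c=\eta_c/\sqrt\mu$. For (8), it suffices to answer each logit of group $c$ within $\tau_c$.

If $\beta_{c,m}\le\tau_c$, always answer $0$ for logit $m$ of group $c$. Otherwise call $(c,m)$ *active* and set

$$
n_{c,m}=\lceil\beta_{c,m}/\tau_c\rceil\le2\beta_{c,m}/\tau_c .
$$

By Lemma 3, this logit divided by $n_{c,m}\tau_c$ lies in $\mathcal A_N$. Run one copy of the procedure in Lemma 1 with $\alpha=1/(3n_{c,m})$, and rescale its answers. They are accurate to $\tau_c$.

The same copy serves every block of group $c$ on all $2T$ inputs. This is where sharing is used. Lemma 1 applies even though later queries depend on earlier answers.

Since $9\kappa n_{c,m}^2\le36\kappa\Xi<T$, Lemma 2 shows that this copy needs at most $9\kappa n_{c,m}^2$ corrections. Also,

$$
\sum_{c,m}\beta_{c,m}^2/\tau_c^2\le\Xi .
$$

There are therefore at most $\Xi$ active pairs and at most $36\kappa\Xi$ corrections in total.

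**Step 2: Counting.** All approximate logits are determined by the inputs and two lists:

- the active triples $(c,m,n_{c,m})$, each of which has at most $n_BMT$ possible values;
- the corrections, each of which has at most $2Tn_BM$ positions and $7T$ values.

Here we used $n_{c,m}\le2\sqrt\Xi\le T$. The number of reconstructions is consequently at most

$$
(1+n_BMT)^{\Xi}\,(1+14n_BMT^2)^{36\kappa\Xi},
$$

whose logarithm has the required bound.

**Step 3: A test on the reconstruction.** For each input, define

$$
\tilde r_b=\eta_b+\Big(\sum_{b'}\Gamma_{bb'}^2\,\lambda_{b'}(\tilde a_{b'},\tilde r_{b'})^2\,\tilde r_{b'}^2\Big)^{1/2}.
$$

These radii depend on the network only through its reconstruction. We claim that

$$
\|a_b-\tilde a_b\|_p\le\tilde r_b\le r_b .\tag{9}
$$

Assume (9) for all predecessors $b'$ of $b$. Then

$$
\|z_{b'}-\tilde z_{b'}\|_2\le\lambda_{b'}(\tilde a_{b'},\tilde r_{b'})\,\tilde r_{b'} .
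$$

Together with (2) and (8), this gives the first inequality for $b$.

The ball of radius $\tilde r_{b'}$ about $\tilde a_{b'}$ lies inside the ball of radius $2r_{b'}$ about $a_{b'}$. Hence $\lambda_{b'}(\tilde a_{b'},\tilde r_{b'})\le\lambda_{b'}(a_{b'},2r_{b'})$. Comparison with (4) gives the second inequality. Blocks without predecessors start the induction.

On input $i$, set

$$
g_{i,k}=\mathbb I[\operatorname{mar}(\tilde a_{o_k},s_k)\le2\tilde r_{o_k}].
$$

By (9), the true and reconstructed margins differ by at most $2\tilde r_{o_k}$. If user $k$ is wrong, then $g_{i,k}=1$. If user $k$ is certified, the reconstructed margin exceeds $4r_{o_k}-2\tilde r_{o_k}\ge2\tilde r_{o_k}$, so $g_{i,k}=0$. Each reconstruction determines one array $g$, which proves the proposition. ∎

### E. Proof of Theorem 1

If $36\kappa\Xi\ge T$, then $\varepsilon\ge1$ for sufficiently large $C$, and (6) is immediate. Otherwise put $u=T\varepsilon\ge1$ and draw an independent sample $\mathcal S'$ of size $T$.

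Pair the two samples and condition on the unordered pairs. List the $2T$ points in a fixed order and obtain $\mathcal G$ from Proposition 1. The assignments within the pairs to $\mathcal S$ and $\mathcal S'$ are independent and uniform.

For $g\in\mathcal G$, average over users to obtain numbers $\bar g_i\in[0,1]$. Let $U$ and $U'$ be their sums over $\mathcal S$ and $\mathcal S'$. Since $(y-y')^2\le y+y'$ on $[0,1]$, Hoeffding's inequality gives

$$
\Pr\{U'-U>\sqrt{2u(U+U')}\}\le e^{-u}.
$$

We have $|\mathcal G|e^{-u}\le\delta/2$. Solving the quadratic inequality shows that, with probability at least $1-\delta/2$, every $g$ satisfies $U'\le U+2\sqrt{uU}+2u$.

For a network $\boldsymbol w$, let $Y=T\,\mathrm{cert}^\eta_{\mathcal S}(\boldsymbol w)$, and let $Y'$ be the sum of its user-averaged errors on $\mathcal S'$. Proposition 1 now gives, simultaneously for all networks,

$$
Y'\le A:=Y+2\sqrt{uY}+2u .\tag{10}
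$$

Suppose (6) fails on $\mathcal S$ for some network. Fix that network and put $\nu=T\,\mathrm{err}_P(\boldsymbol w)$. Then $\nu-\sqrt\nu>A$. Indeed, the opposite inequality, together with $\sqrt A\le\sqrt Y+\sqrt{2u}$, would imply

$$
\nu\le A+\sqrt A+1\le Y+3\sqrt{uY}+5u,
$$

which is (6).

Conditionally on $\mathcal S$, the variable $Y'$ has mean $\nu$ and variance at most $\nu$. By Cantelli's inequality, $Y'\ge\nu-\sqrt\nu$ with probability at least $1/2$, and then (10) fails. Thus (6) fails with probability at most $\delta$.

For frame errors, replace each average over users by a maximum. ∎

### F. Proof of (3) and Corollary 1

At a point where the softmax equals $q$, its derivative maps $v$ to $(q_m(v_m-\bar v))_m$, where $\bar v=\sum_mq_mv_m$. The Euclidean norm of this vector is at most $\sum_mq_m|v_m-\bar v|$. That sum is at most the standard deviation of $v$ under $q$, and hence at most $\|v\|_\infty$.

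For any index $m_*$, both the term $m=m_*$ and the sum of the remaining terms are at most $2(1-q_{m_*})\|v\|_\infty$. Moving the logits by at most $r$ in $\ell_\infty$ multiplies each probability by at most $e^{2r}$. Choosing $m_*$ to be a most likely index at $a$ proves (3).

For the corollary, write $\eta_l$ for the tolerance in iteration $l$. For a general sharing pattern, use $\eta_l=\gamma/(8\Gamma^{L_0-1})$ throughout. For DeepSIC, use

$$
\eta_l=\frac{\gamma}{14}\,2^{-(l-1)/2}\,\Gamma^{l-L_0}\quad(l\le L_0),\qquad \eta_l=\frac\gamma8\quad(l>L_0).
$$

Summing geometric series shows that (5) is at most the stated value in each case. In both cases,

$$
\sum_{l\le L_0}\eta_l\Gamma^{L_0-l}\le\gamma/4,\qquad \eta_l\le\gamma/8\quad(l>L_0).
$$

Let $r_l=\max_kr_{k,l}$. Since $\lambda_b\le1$, we have $r_l\le\eta_l+\Gamma r_{l-1}$ with $r_0=0$. Hence $r_{L_0}\le\gamma/4$.

Now take a settled sample, and suppose $L_0\le l<L$ and $r_l\le\gamma/4\le1/4$. By (3), every local gain appearing in the next step of (4) is at most $4e/(22\Gamma)<1/(2\Gamma)$. It follows that

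$$
r_{l+1}\le\gamma/8+r_l/2\le\gamma/4 .
$$

Every user with output margin greater than $\gamma$ is therefore certified on a settled sample. Thus $\mathrm{cert}^\eta_{\mathcal S}\le\hat e$, and the right side of (6) is increasing in the empirical term. If $L_0=L$, the second induction is unnecessary, so $\gamma\le1$ is not used. ∎

### G. Proof of Theorem 2

Put $A=10\eta$ and $n=\lfloor(\rho R/(100\eta))^2\rfloor\ge4$. Let $P$ be uniform on $n'=G'n$ inputs

$$
x^{c,i}=\frac R{\sqrt2}(e_{c,i},1),
$$

where $i\in[n]$, the $e_{c,i}$ are orthonormal, and $c$ ranges over the $G'$ groups in the statement. Every user has label $1$.

**The networks.** Each block has logits $(a,-a)$. Write $q_j$ for the difference between the two coordinates of the previous message of user $j$. Then $q_j=\tanh a_j$, and initially $q_j=0$.

Given $\theta\in\{0,1\}^{G'\times n}$, let group $c$ compute

$$
a=-A+\langle w_c,x\rangle+4A\sum_{j=1}^K\sigma(q_j),\qquad
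w_c=\frac{2\sqrt2A}{R}\sum_i\theta_{c,i}\,(e_{c,i},0).
$$

Set $w_c=0$ for the remaining groups.

Use the hidden channels $\sigma(4A\sqrt K\,q_j)$ for $j\in[K]$, the channel $\sigma(\langle w_c,x\rangle)$, and a channel equal to $A$. The two readout rows are

$$
\pm(K^{-1/2},\dots,K^{-1/2},1,-1).
$$

The squared product of Frobenius norms is at most

$$
6\big(32A^2K^2+8A^2n/R^2+2A^2\big)\le\rho^2,
$$

by $\rho\ge21AK$ and the choice of $n$. These networks therefore belong to $\mathcal F$.

**Their decisions.** On $x^{c,i}$, induction shows that every block has either $a=-A$ or $a\ge A$. If $\theta_{c,i}=0$, all blocks have $a=-A$, and every user is wrong.

If $\theta_{c,i}=1$, some block before iteration $L$ has $a\ge A$. Since $\tanh A\ge1/2$, every block in each later iteration also has $a\ge A$. All users are then correct.

**Their certificates.** All messages satisfy $1-\max_mz_m\le e^{-20\eta}$. If the radii in one iteration are at most $2\eta$, then (3) and (4) bound the next radii by

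$$
\eta+\rho\sqrt K\cdot4e^{-12\eta}\cdot2\eta\le2\eta .
$$

The first radii equal $\eta$, so this holds throughout. A correct output has margin at least $20\eta>8\eta$ and is certified.

**The gap.** Let $X_j$ count the occurrences of support point $j$ in the training set. Choose $\theta_j=0$ exactly when $X_j<T/n'$. The gap is then

$$
\sum_j\Big(\frac1{n'}-\frac{X_j}T\Big)_+ .
$$

Each $X_j$ is binomial, with variance $v\ge T/(2n')$ and fourth central moment at most $3v^2+v$. Hölder's inequality gives

$$
\mathbb E|X_j-\mathbb EX_j|\ge\frac{v}{\sqrt{3v+1}}\ge\tfrac12\min\{v,\sqrt v\}.
$$

The expected gap equals $n'\,\mathbb E|X_1-\mathbb EX_1|/(2T)$, which is at least $c_0\min\{1,\sqrt{n'/T}\}$. Substituting $n'=G'n$ completes the proof. ∎

### H. Proof of Proposition 2

Let $n=\lfloor(9/4)^{L-1}\rfloor$. Take $x$ uniform on $n$ orthonormal vectors $e_i$, with all labels equal to $1$. Each block reads $x$ and its own user's previous message, whose coordinate difference is $q$.

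For $\theta\in\{\pm1\}^n$, use the logits $(a,-a)$ with

$$
a=2q+\langle\theta,x\rangle/\sqrt n .
$$

The hidden channels $\sigma(a)$ and $\sigma(-a)$ realize this block with product norm $2\sqrt{18}<9$.

On $e_i$, the iteration is $q_l=\tanh(2q_{l-1}+\theta_i/\sqrt n)$ with $q_0=0$. Every $q_l$ with $l\ge1$ has sign $\theta_i$, and $|q_1|\ge1/(2\sqrt n)$.

By concavity, $\tanh(2q)\ge3q/2$ on $[0,1/3]$. Also, $\tanh(2q)>1/2$ for $q\ge1/3$. Induction gives

$$
|q_L|\ge\min\{1/2,\ (3/2)^{L-1}|q_1|\}=1/2 .
$$

The output margin therefore has sign $\theta_i$ and absolute value at least $2\operatorname{artanh}(1/2)=\log3>1$.

Set $\theta_i=1$ on the observed inputs and $\theta_i=-1$ elsewhere. Then $\mathrm{err}^1_{\mathcal S}=0$ and $\mathrm{err}_P\ge1-T/n\ge1/2$. ∎
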